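\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathsf{Explore}}

\begin{document}
\title{The Optimal Pseudonym Lifetime Exponent over All Data-Independent Mix-Zone Schedules for Gaussian Groups with at Least Four Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy thresholds for time series matching assume that the pseudonyms of all $n$ users are permuted at once. Practical systems permute at most $k$ users at a time, in mix zones, and repeat this many times. We ask whether a well-designed schedule of zones can replace the global permutation. Users form dependent Gaussian groups of fixed size, and each group has $d$ random parameters. The schedule may be secret and may vary arbitrarily in time. It does not depend on the data points, and it depends on the parameters only through one of $H$ tags reported by each group. For $d\ge4$ and any $\alpha>0$, one polynomial-time attack defeats every such schedule once pseudonyms last $\min\{kH,n\}^{2/d}n^{\alpha}$ samples, given $n^{2/d+\alpha}$ learning samples and $n^{4/d}$ pseudonym periods. If a zone can hold two groups, zones that never change attain the same exponent. Thus, for $d\ge 4$, scheduling gains no polynomial factor. For $d\le3$ we prove a weaker limit, which still rules out the global threshold whenever $kH$ is polynomially smaller than $n$.
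\end{abstract}

\section{Introduction}

Internet of Things (IoT) services collect long traces of user behavior, usually under pseudonyms. A long trace can be matched statistically to its owner's past behavior, so pseudonyms must be changed. Each change costs utility. The central design question is therefore how many samples $m$ a pseudonym can safely be used for.

Naini et al.~\cite{naini} studied the matching of users by their statistics. The Bayesian theory for a growing number $n$ of users was developed in~\cite{mont,obf}, and extended to dependent users in~\cite{dep} and to finite learning data in~\cite{bayes}. Takbiri, Chen, Goeckel, Houmansadr and Pishro-Nik~\cite{source} combined these extensions. They showed that Gaussian users in dependent groups of size $s$ have no privacy when the observed and learning traces are both polynomially longer than $n^{2/s}$.

In these works, anonymization is a uniform permutation of the entire population. In practice it is carried out in mix zones~\cite{mix}, where a few users change pseudonyms together. There is reason to hope that the difference does not matter: repeated small shuffles can mix a large population, and the theory of mix networks rests on this fact~\cite{rs,gm,ingo}. Here, however, users emit data between shuffles. Attacks that link successive pseudonyms have been studied empirically~\cite{track,zan}. Mathematically, the nearest problems are the tracking of Brownian particles~\cite{knw} and the matching of several globally permuted views~\cite{views}. We know of no earlier limit on statistical matching that holds for every design of the zones.

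We prove such a limit. Let each group have $d$ random parameters. Let zones hold at most $k$ users, and let the designer learn one of $H$ tags from each group, but none of the data points. Given $n^{2/d+\alpha}$ learning samples and $n^{4/d}$ pseudonym periods, an adversary who knows nothing about the schedule beyond $k$ and $H$ breaks privacy when
\[
m\ \ge\ n^{2/d+\alpha}\left(\frac{\min\{kH,n\}}{n}\right)^{\min\{2/d,\,1/2\}} .
\]
For $d\ge4$ the right side is $\min\{kH,n\}^{2/d}n^\alpha$, and for $k\ge 2s$ fixed zones attain this exponent. To reach the exponent of the global permutation, the groups must then disclose about $\log_2(n/k)$ bits each to the designer.

The condition $d\ge4$ holds for $s\ge4$ if only the means vary between groups, and for every $s\ge2$ if the covariance matrices vary too. Some condition is needed: for independent users with $d=1$, we show that even pairwise mixing supports any lifetime $o(n)$. We do not determine the optimal exponent for $d\le3$.

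The difficulty with an arbitrary schedule is that it can keep a few similar groups together for a long time. These groups generate exponentially many plausible trajectories, so a union bound over trajectories fails. Our attack instead tests connected sets of trajectories at increasing time scales. Its statistic is a nested product of squared distances, in the spirit of the nonnegative polynomials used for mixtures in the method of moments~\cite{lindsay}. The analysis borrows multiscale renormalization from percolation theory, and the counting of queries from local algorithms~\cite{no}.

Section~\ref{frame} describes the model. Section~\ref{analysis} constructs and analyzes the attack and then gives the matching defense. Section~\ref{conclusion} concludes.

\section{Framework}\label{frame}

There are $n=sN$ users in $N$ groups of fixed size $s$. At each time, group $g$ produces a vector of $s$ data points with law $\mathcal N(\mu_g,\Sigma_g)$. Given the parameters, these vectors are independent across groups and times. The \emph{profile} $\theta_g\in\mathbb R^d$ lists the parameters that vary between groups. We allow three cases:
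\begin{itemize}
\item[(A)] the means, with $\Sigma_g$ common to all groups, so $d=s$;
\item[(B)] the means and the off-diagonal entries of $\Sigma_g$, with a common variance, so $d=s(s+1)/2$;
\item[(C)] the means and all entries of $\Sigma_g$, so $d=s(s+3)/2$.
\end{itemize}
The profiles are i.i.d.\ from a fixed bounded density with bounded support. The eigenvalues of $\Sigma_g$ lie in a fixed compact subinterval of $(0,\infty)$.

The \emph{learning data set} contains $l$ such vectors for each group, labeled with the users' names. The \emph{actual data set} is drawn independently of it, given the profiles. It consists of $T$ \emph{epochs} of $m$ time steps each. In the \emph{observed data set}, the data of user $u$ in epoch $t$ appear under the pseudonym $\Pi_t(u)$. The $\Pi_t$ are independent uniform permutations.

\smallskip\noindent\textbf{Association Graph:} The components of the association graph are the groups. We assume that, for a constant $\rho>0$, the pairs with covariance at least $\rho$ connect each group.

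\smallskip\noindent\textbf{Mix Zones:} Between epochs $t$ and $t+1$, the users are partitioned into zones. For each zone $Z$, the \emph{zone log} shows the pair of sets $(\Pi_t(Z),\Pi_{t+1}(Z))$. Thus it shows which pseudonyms entered and which left, but not how they correspond. A zone of size one models a user who keeps a pseudonym. A single zone of size $n$ gives the anonymization of~\cite{source}. The sequence of partitions is the \emph{schedule}.

\begin{define}
In a \emph{$(k,H)$-mechanism}, each group independently computes a tag in $\{1,\dots,H\}$ from its profile, using a common and possibly randomized rule. The schedule is any function of the tags, the division of users into groups, and independent randomness. Every zone has at most $k$ users.
\end{define}

The numbers $k$ and $H$ and the mechanism may depend on $n$. When $H=1$, the designer knows nothing about the profiles. We assume no symmetry or stationarity of the schedule, and no independence across epochs.

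Two groups \emph{meet} at an epoch boundary if their members occupy the same multiset of zones. A schedule has \emph{crowding} at most $r$ if, at every boundary, each group meets at most $r$ groups, counting itself. We can always take $r=k$, since every group that meets $g$ has a member in the zone of the first member of $g$.

\smallskip\noindent\textbf{Adversary Model:} The adversary has the learning data set, the observed data set and the zone log. It knows the constants of the model, the numbers $r$ and $H$, and the names in the group of the target user. The attack uses neither the tags nor the law of the schedule. We use the notion of privacy loss from~\cite{obf,source}.

\begin{define}
User $u$ has \emph{no privacy} in epoch $t$ if the adversary can output that user's data points in epoch $t$ exactly, with probability tending to one as $n\to\infty$.
\end{define}

The data points are almost surely distinct, so this is equivalent to finding $\Pi_t(u)$.

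\section{Impact of the Mix-Zone Schedule on Privacy Using Anonymization}\label{analysis}

The target is user 1, in group 1, in epoch $t^*$. As in~\cite{source}, the adversary reconstructs the groups, identifies group 1, and then identifies user 1 within it. Almost all of the work is in the second step.

Fix $\alpha\in(0,1]$, and set
\begin{equation}\label{m0}
\Lambda=\min\{rH,n\},\qquad
m_0=\max\big\{\Lambda^{2/d},\ \Lambda^{1/2}n^{2/d-1/2}\big\},\qquad
T_0=\frac{n^{4/d}}{m_0^2}.
\end{equation}
Then $1\le T_0\le n^{4/d}$. Through the proof of Theorem~\ref{main}, assume
\[
m\ge m_0n^{\alpha},\qquad l\ge n^{2/d+\alpha},\qquad T\ge n^{4/d}.
\]
We use the parameters
\[
\Delta=(m_0n^{\alpha/2})^{-1/2},\quad \eta=\frac{\alpha}{40},\quad b=\lceil n^{\eta}\rceil,\quad
\kappa=\frac{\sqrt b}{\log^2n},\quad L=\lfloor\log_bT_0\rfloor .
\]
The number $L$ is bounded. The adversary keeps $b^L$ consecutive epochs that include $t^*$ and ignores the others.

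Throughout, $n$ is large, $|\cdot|$ is the Euclidean norm, and $C$ denotes constants that depend only on $\alpha$ and the data model. Let $q=\lceil\log^2n\rceil$, and let $\|\cdot\|_q$ be the $L^q$ norm. We use the following form of the Marcinkiewicz--Zygmund inequality, which follows from symmetrization and Khintchine's inequality. For independent centered random variables,
\begin{equation}\label{mz}
\Big\|\frac1a\sum_{i=1}^a\xi_i\Big\|_q\le2\sqrt{q/a}\,\max_i\|\xi_i\|_q .
\end{equation}

\subsection{Reconstructing the groups}

In each epoch, the adversary joins two pseudonyms if their sample covariance exceeds $\rho/2$. Lemma~\ref{groups} shows that the components are the groups. We call the set of pseudonyms of group $h$ in epoch $t$ the \emph{slot} $(h,t)$. The adversary sees the slots but not their labels $h$.

Slots $(g,t)$ and $(h,t+1)$ are \emph{linked} if $g$ and $h$ meet at that boundary. The links can be read from the zone log. Every slot has at most $r$ links on each side, and consecutive slots of the same group are always linked.

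From now on, list the members of each group in increasing order of their means, and write $\theta_h$ for the profile in that order. It still has a bounded density. An \emph{empirical profile} consists of the sample means and the relevant unbiased sample covariances. Let $\hat\theta$ be the empirical profile of group 1 in the learning data, with members ordered by their sample means.

Split each epoch into pieces $0,1,\dots,2L$ of $\lfloor m/(2L+1)\rfloor$ samples each. Order the members of a slot $x$ by their sample means in piece $0$. Let $V_x^{(i)}$ be its empirical profile from piece $i$, in that order. Define
\[
A_0=\{x:|V_x^{(0)}-\hat\theta|\le\Delta/2\},\qquad c_h=\frac{|\theta_h-\hat\theta|^2}{\Delta^2}.
\]

\begin{lem}\label{groups}
With probability $1-o(1)$, the adversary finds all slots correctly, and the following hold.
\begin{enumerate}
\item The order of group 1 in the learning data is correct, and $c_1\sqrt{T_0}\le1/4$.
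\item For every $h\ne1$, $|\theta_h-\hat\theta|\ge|\theta_h-\theta_1|/2$.
\item All slots of group 1 lie in $A_0$. Every $(h,t)\in A_0$ is correctly ordered, and has $c_h\le1/2$ and $|\theta_h-\theta_1|\le\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
A sample covariance of $a$ Gaussian observations is distributed as an average of $a-1$ independent products, each of $L^q$ norm at most $Cq$. By \eqref{mz}, the error of any sample mean or covariance from a piece or an epoch has $L^q$ norm at most
\begin{equation}\label{noise}
Cq^{3/2}/\sqrt m=o(\Delta).
\end{equation}
Apply Markov's inequality and a union bound over polynomially many estimates. With probability $1-o(1)$, all sample covariances are accurate to within $\rho/4$, and all empirical profiles from piece $0$ are accurate to within $\Delta/10$. The first fact gives the slots.

Let $e=\sqrt{(\log n)/l}$. Then $ne^d\to0$ and
\[
e^2\sqrt{T_0}/\Delta^2\le n^{-\alpha/2}\log n .
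\]
With probability $1-o(1)$, the means in group 1 are at least $2\Delta$ apart and $\min_{h\ne1}|\theta_h-\theta_1|\ge2e$. By Chebyshev's inequality, the learning error is also at most $e$ with probability $1-o(1)$. This proves 1) and 2), and puts the slots of group 1 in $A_0$.

If $(h,t)\in A_0$, the profile of $h$, listed in the order chosen for that slot, is within $0.6\Delta$ of $\hat\theta$. It is therefore within $0.7\Delta$ of $\theta_1$, so its means are increasing. This proves 3).
\end{proof}

We may now analyze the attack as though it were given the true slots. This changes its output with probability $o(1)$. For this version, let $\mathcal E_0$ be the event that 1)--3) hold. It does not depend on pieces $1,\dots,2L$.

\subsection{Discarding slots at increasing time scales}

For $0\le j\le L$, divide the epochs into consecutive \emph{level-$j$ windows} of length $b^j$. For $j\ge1$, each has $b$ \emph{subwindows} of level $j-1$. The adversary constructs sets of slots $A_0\supseteq A_1\supseteq\dots\supseteq A_L$.

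The surviving level-$0$ cells are the single slots in $A_0$. For $j\ge1$, a \emph{level-$j$ cell} is a connected component of the link graph on the slots of $A_{j-1}$ in one level-$j$ window. It is a disjoint union of surviving level-$(j-1)$ cells, its \emph{children}. It \emph{spans} if it has a child in every subwindow.

Extend any function $F$ on slots to spanning cells by the recursion
\begin{equation}\label{rec}
F(K)=\frac{\kappa}{b}\sum_{a=1}^{b}\ \prod_{\substack{K'\text{ a child of }K\\ \text{in subwindow }a}}F(K').
\end{equation}
We apply this to $c((h,t))=c_h$, which is used only in the analysis, and to the observable functions
\[
Z_j(x)=\Delta^{-2}\big\langle V_x^{(2j-1)}-\hat\theta,\ V_x^{(2j)}-\hat\theta\big\rangle,\qquad 1\le j\le L.
\]
A level-$j$ cell $K$ \emph{survives} if it spans and $Z_j(K)\le1/2$. The set $A_j$ is the union of the surviving level-$j$ cells.

The product in \eqref{rec} is small if any one child contains group 1. The adversary therefore never has to decide which child that is.

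\begin{lem}\label{survive}
There is an event $\mathcal E\subseteq\mathcal E_0$ of probability $1-o(1)$ on which every surviving cell has $c(K)\le3/4$, and all slots of group 1 lie in $A_L$.
\end{lem}

\begin{proof}
We use induction on the level $j$. Level $0$ is covered by $\mathcal E_0$. Condition on the profiles, the schedule, the learning data and pieces $0,\dots,2j-2$, and suppose that the assertions hold below level $j$. The level-$j$ cells are then fixed. The variables $Z_j(x)$, $x\in A_0$, are independent with means $c(x)$.

We claim that
\begin{equation}\label{acc}
\E Z_j(K)=c(K),\qquad\|Z_j(K)-c(K)\|_q\le1/12
\end{equation}
for every spanning level-$j$ cell and all its descendants. For a slot, this follows from \eqref{noise}, the bound $c(x)\le1/2$ and the independence of the two pieces.

Suppose that \eqref{acc} holds for the children of $K$. Each child survived, so $\|Z_j(K')\|_q\le3/4+1/12\le1$. Different children use disjoint slots. Hence the $b$ products in \eqref{rec} are independent, have the required means, and have $L^q$ norm at most one, however many factors they contain. By \eqref{mz}, the error for $K$ is at most $4\kappa\sqrt{q/b}\le1/12$. This proves the claim.

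It follows that $|Z_j(K)-c(K)|\le1/4$ except with probability $3^{-q}$. By a union bound, this holds for all spanning level-$j$ cells with probability $1-o(1)$. Every surviving cell then has $c(K)\le3/4$.

The slots of group 1 in a window are connected, so they lie in one spanning cell $K$. Each product in \eqref{rec} for $c(K)$ includes a child containing group 1, and its other factors are at most one. Inductively,
\[
c(K)\le\kappa^jc_1\le\sqrt{T_0}\,c_1\le1/4 .
\]
Thus $K$ survives.
\end{proof}

\subsection{Identifying group 1}

Call a surviving cell \emph{false} if it contains no slot of group 1. On $\mathcal E$, each window has exactly one surviving cell of its level that is not false. We first show that a false cell needs profiles unusually close to $\theta_1$. Put $\beta=d/2-\eta$, and for $h\ne1$ let
\[
w_h=\left(\frac{2\Delta}{|\theta_h-\theta_1|}\right)^{2\beta}\mathbf 1\{|\theta_h-\theta_1|\le2\Delta\}.
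\]
On $\mathcal E$, every $h\ne1$ with a slot in $A_0$ has $w_h\ge c_h^{-\beta}\ge1$.

Let $\mathcal K$ be a nonempty family of false level-$j$ cells in one window $I$, and let $t\in I$. Write $S_t$ for the set of groups whose slots in epoch $t$ belong to these cells. Write $n_i(t)$ for the number of level-$i$ cells that are contained in members of $\mathcal K$ and whose windows contain $t$. Define
\[
\Phi(\mathcal K,t)=\kappa^{-\beta(n_1(t)+\dots+n_j(t))}\prod_{h\in S_t}w_h,
\qquad \Phi(\emptyset,t)=0 .
\]

\begin{lem}\label{amgm}
On $\mathcal E$, every such nonempty family satisfies $|I|^{-1}\sum_{t\in I}\Phi(\mathcal K,t)\ge1$.
\end{lem}

\begin{proof}
Concavity of the logarithm in \eqref{rec} gives
\[
\log c(K)\ge\log\kappa+\frac1b\sum_{K'\text{ a child of }K}\log c(K').
\]
Iterate down to the slots, and sum over $K\in\mathcal K$. Since $c(K)\le1$,
\[
0\ge\frac1{|I|}\sum_{t\in I}\Big(\sum_{i=1}^jn_i(t)\log\kappa+\sum_{h\in S_t}\log c_h\Big).
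\]
Multiplying by $-\beta$ shows that the average of $\log\Phi(\mathcal K,t)$ is nonnegative. Jensen's inequality completes the proof.
\end{proof}

Next we bound the expectation of $\Phi$. Let $\mathcal G$ consist of all tags, the schedule, $\theta_1$, and all data of group 1, including its learning data. The \emph{record} of a group is its profile together with its actual data. Given $\mathcal G$, the records of the groups $h\ne1$ are independent. Put $\nu_h=\E[w_h\mid\mathcal G]$, which is a function of $\theta_1$ and the tag of $h$.

Since $2\beta<d$ and $\theta_1$ has a bounded density, averaging $w_h$ over $\theta_1$ gives at most $C\Delta^d$ for every value of $\theta_h$. Apply Markov's inequality twice: to the sum of the values of $\nu_h$ over the at most $H$ possible tags, and to $\sum_{h\ne1}\nu_h$. With probability $1-o(1)$,
\begin{equation}\label{nu}
\max_{h\ne1}\nu_h\le\nu:=H\Delta^d\log n,\qquad\sum_{h\ne1}\nu_h\le n\Delta^d\log n .
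\end{equation}
For the rest of this subsection, we condition on a value of $\mathcal G$ that satisfies \eqref{nu}.

The cells depend on the very profiles that appear in $\Phi$. We control this dependence by showing that a cell can be found by inspecting few records. A \emph{search} is a deterministic procedure that knows $\mathcal G$, including the true labels of the slots, and reads records adaptively, one at a time. Searches are used only in the analysis.

Let $M=\lceil\log n\rceil$. Let $\mathcal B_0$ be the event that every slot is linked to at most $M$ slots of $A_0$ on each side. For $j\ge1$, let $\mathcal B_j$ be the event that $\mathcal B_{j-1}$ holds and every level-$j$ cell has at most $M$ children in each subwindow. Define
\begin{equation}\label{Q}
Q_0=1,\qquad Q_j=Q_{j-1}+2bM^j(r+MQ_{j-1}).
\end{equation}
Since $L$ is bounded, $Q_j\le rb^jn^{o(1)}$.

\begin{lem}\label{local}
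For each slot $x$ and $1\le j\le L$, there is a search $\Ex_j(x)$ that always makes at most $Q_j$ reads and has the following properties on $\mathcal E\cap\mathcal B_{j-1}$. It decides whether $x\in A_{j-1}$. If so, it either finds the level-$j$ cell of $x$ and decides whether it survives, or finds $M+1$ children of that cell in one subwindow. The second outcome occurs exactly when the cell has that many children in some subwindow. The search reads every group that has a slot in a child it finds.
\end{lem}

\begin{proof}
Let $\Ex_0(x)$ read the group of $x$ and decide whether $x\in A_0$. For $j\ge1$, first run $\Ex_{j-1}(x)$, and stop if $x\notin A_{j-1}$. Otherwise one child has been found.

Process the children in the order in which they are found. To process a child, consider every slot $y$ that is linked to it and lies in a different subwindow of the same level-$j$ window. Read the group of $y$. If $y\in A_0$, run $\Ex_{j-1}(y)$, which yields a child if $y\in A_{j-1}$. Stop as soon as $M+1$ distinct children in one subwindow have been found. If that never happens, this breadth-first search finds the whole cell and can evaluate \eqref{rec}.

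On $\mathcal E\cap\mathcal B_{j-1}$, the recursive calls find whole cells, by induction. At most $bM$ children are processed. Each has at most $M^{j-1}$ slots at each end. Each of those has at most $r$ outward links, of which at most $M$ lead to $A_0$. So at most $Q_j$ reads are made.

To define the search off this event, stop it after $Q_j$ reads, or when a recursive call fails to decide.
\end{proof}

The parameters were chosen so that
\begin{equation}\label{budget}
\nu Q_i\kappa^{-\beta(i-1)}\le n^{-\alpha/8}\quad(1\le i\le L),
\qquad
\kappa^{-\beta L}\sum_{h\ne1}\nu_h\le n^{-\alpha/8}.
\end{equation}
To check this, note that $b^j\le T_0\le n^4$ for $j\le L$. Thus $\kappa^{-\beta j}\le n^{2\eta+o(1)}b^{-jd/4}$. Also $T_0^{d/4}=nm_0^{-d/2}$. If $L\ge1$, then $T_0>1$, so $\Lambda<n$ and $\Lambda=rH$. The first quantity in \eqref{budget} is therefore at most
\[
n^{3\eta-\alpha d/4+o(1)}\,\Lambda m_0^{-d/2}\max\{1,T_0^{1-d/4}\}
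=n^{3\eta-\alpha d/4+o(1)}\max\Big\{\frac{\Lambda}{m_0^{d/2}},\frac{\Lambda T_0}{n}\Big\}.
\]
The last maximum is at most one by \eqref{m0}. Since $b^L\ge T_0/b$, the second quantity is at most $n^{2\eta-(\alpha-\eta)d/4+o(1)}$. Both bounds in \eqref{budget} follow from $\eta=\alpha/40$.

The next lemma is the main estimate. Put $\varepsilon=n^{-\alpha/10}$.

\begin{lem}\label{code}
Fix an epoch $t$, a level $j\le L$ and a search $\mathcal S$. Let $\mathcal K$ be a random family of at most $M$ false level-$j$ cells whose window contains $t$, and suppose it is empty outside $\mathcal E\cap\mathcal B_j$. Suppose that, for each $K\in\mathcal K$, the search $\mathcal S$ reads some group $h$ with $(h,t)\in K$.
\begin{enumerate}
\item If $j<L$ and $\mathcal S$ makes at most $Q_{j+1}$ reads, then for every integer $p\ge1$,
\[
\E\big[\Phi(\mathcal K,t)\mathbf 1\{|\mathcal K|\ge p\}\big]\le2\varepsilon^p .
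\]
\item If $\mathcal S$ reads only one fixed group $h\ne1$, then $\E\,\Phi(\mathcal K,t)\le2\nu_h\kappa^{-\beta j}$.
\end{enumerate}
\end{lem}

\begin{proof}
We describe $S_t$ by a word and then sum over all words.

\emph{Encoding.} We run several searches, called tasks, and mark groups as we go. Initially the only task is $\mathcal S$, which has \emph{stage} $j+1$. At each step, the unfinished task of smallest stage makes its next read, with ties broken by order of creation. A group in $S_t$ is marked the first time any task reads it. When the $a$-th group $h$ is marked, we create the tasks $\Ex_i((h,t))$ for $1\le i\le j$. Such a task has name $(a,i)$ and stage $i$.

For each mark, write a \emph{letter} consisting of the name of the current task and the index of the current read within that task. The stage of the letter is the stage of the task. Let $\omega^*$ be the resulting word.

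Every cell in $\mathcal K$ gets a marked group, by the assumption on $\mathcal S$. If $j\ge1$, the stage-$j$ task of that group reads the whole cell, by Lemma~\ref{local}. So all of $S_t$ is marked, and
\[
|\mathcal K|\le|\omega^*|=|S_t|\le M^{L+1}.
\]

Suppose that $h$ is marked by a task of stage $i\ge2$. Just before that read, all tasks of stage $i-1$ are finished. If a previously marked group had its epoch-$t$ slot in the same level-$(i-1)$ cell as $(h,t)$, its stage-$(i-1)$ task would already have read $h$. Hence $(h,t)$ is the first marked epoch-$t$ slot in each of its cells of levels $1,\dots,i-1$. A cell has only one first marked slot. Therefore, if the letters have stages $i_1,i_2,\dots$,
\begin{equation}\label{charge}
\sum_a(i_a-1)\le n_1(t)+\dots+n_j(t).
\end{equation}

\emph{Decoding.} Given any fixed word $\omega$, run the same procedure without reference to $S_t$, using the following rule. Mark the group about to be read if the current read is the one named by the first unused letter, and the group is neither group 1 nor previously read. That letter is then used. Let $W_\omega$ be the product of $w_h$ over the marked groups if all letters are used, and zero otherwise.

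The choice of a group and the decision to mark it are both made before its record is read. That record is independent of all records read earlier. Conditioning successively at the marks gives
\[
\E W_\omega\le\nu^{|\omega|}.
\]
In case 2), the first factor $\nu$ may be replaced by $\nu_h$.

\emph{Summation.} On the word $\omega^*$, the decoder reproduces the encoding run. By \eqref{charge}, whenever $\mathcal K\ne\emptyset$,
\[
\Phi(\mathcal K,t)\le W_{\omega^*}\prod_a\kappa^{-\beta(i_a-1)}.
\]
Bound the right side by the sum over all admissible words, and take expectations. Each letter of stage $i$ then contributes a factor of at most $\nu\kappa^{-\beta(i-1)}$.

There are at most $1+LM^{L+1}$ task names, and a task of stage $i$ has at most $Q_i$ letters. In case 1), \eqref{budget} shows that the factors of all letters sum to at most $(1+LM^{L+1})n^{-\alpha/8}\le\varepsilon$. Words of length at least $p$ thus contribute at most $\sum_{J\ge p}\varepsilon^J\le2\varepsilon^p$.

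In case 2), the first letter is the only read of $\mathcal S$, and it contributes $\nu_h\kappa^{-\beta j}$. All later letters have stage at most $L$. Together they contribute a factor of at most $\sum_{J\ge0}\varepsilon^J\le2$.
\end{proof}

\begin{lem}\label{unique}
The probability that $\mathcal E$ holds and $A_L$ contains a slot $(h,t^*)$ with $h\ne1$ is $o(1)$, uniformly over $\mathcal G$ satisfying \eqref{nu}.
\end{lem}

\begin{proof}
We first show that $\PP(\mathcal E\setminus\mathcal B_L)=o(1)$. If $L=0$, there are no links and $\mathcal B_0$ holds. Suppose $L\ge1$. Failure of $\mathcal B_0$ on $\mathcal E$ gives $M$ groups $h\ne1$ with $w_h\ge1$ among the at most $r$ groups linked to one side of some slot. This has probability at most $2Nb^L(r\nu)^M=o(1)$, because $r\nu\le Q_1\nu\le n^{-\alpha/8}$.

Now suppose that $\mathcal E\cap\mathcal B_j$ holds and $\mathcal B_{j+1}$ fails. For some slot $x$ and level-$j$ window $I$, the search $\Ex_{j+1}(x)$ finds $M+1$ children in $I$. At least $M$ of them are false. For fixed $x$ and $I$, let $\mathcal K$ be the first $M$ false children when this happens, and let it be empty otherwise. By Lemmas~\ref{amgm} and~\ref{code},
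\[
\PP(\mathcal K\ne\emptyset)\le\frac1{|I|}\sum_{t\in I}\E\,\Phi(\mathcal K,t)\le2\varepsilon^M=n^{-\omega(1)}.
\]
A union bound over $x$, $I$ and $j$ proves the first claim.

It remains to consider a slot $y\ne(1,t^*)$ of $A_L$ in epoch $t^*$, on the event $\mathcal E\cap\mathcal B_L$. There are two cases.
\begin{itemize}
\item The level-$L$ cell of $y$ is false. For $h\ne1$, let $\mathcal K_{h,t}$ consist of the level-$L$ cell of $(h,t)$ if that cell exists, is false, and $\mathcal E\cap\mathcal B_L$ holds. Let it be empty otherwise. In the present case, Lemma~\ref{amgm} gives
\[
b^{-L}\sum_t\sum_{h\ne1}\Phi(\mathcal K_{h,t},t)\ge1 .
\]
By part 2) of Lemma~\ref{code} and \eqref{budget}, this has probability at most $2n^{-\alpha/8}$.

\item The slots $y$ and $(1,t^*)$ lie in the same level-$L$ cell. Let $j+1$ be the first level at which they share a cell. The level-$j$ cell of $y$ is false. It lies in the level-$j$ window containing $t^*$, and $\Ex_{j+1}((1,t^*))$ finds it. For each fixed $j$, Lemma~\ref{amgm} and part 1) of Lemma~\ref{code}, with $p=1$, bound the probability that such a cell exists by $2\varepsilon$.
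\end{itemize}
The total is at most $2n^{-\alpha/8}+2L\varepsilon=o(1)$.
\end{proof}

\subsection{The limit on pseudonym lifetime}

Lemmas~\ref{groups}--\ref{unique} give the main result.

\begin{thm}\label{main}
Consider the model of Section~\ref{frame} with any $(k,H)$-mechanism whose schedule has crowding at most $r$; the choice $r=k$ is always valid. Let $\Lambda=\min\{rH,n\}$, and fix $\alpha>0$. User 1 has no privacy in any given epoch if:
\begin{itemize}
\item the learning data set has length $l\ge n^{2/d+\alpha}$;
\item the adversary observes $T\ge n^{4/d}$ consecutive epochs, including the given one;
\item each epoch has length
\[
m\ge\begin{cases}\Lambda^{2/d}\,n^{\alpha},&d\ge4,\\[2pt]
\Lambda^{1/2}\,n^{2/d-1/2+\alpha},&d\le3.\end{cases}
\]
\end{itemize}
The attack runs in polynomial time. Its error probability tends to zero uniformly over the mechanisms.
\end{thm}

\begin{proof}
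We may assume $\alpha\le1$. Since $\Lambda\le n$, the last condition says that $m\ge m_0n^\alpha$. By Lemmas~\ref{survive} and~\ref{unique} and by \eqref{nu}, with probability $1-o(1)$ the only slot of $A_L$ in epoch $t^*$ is $(1,t^*)$. By Lemma~\ref{groups}, this slot and the learning data are both correctly ordered. The adversary outputs the trace whose rank in the slot equals the rank of user 1 in the learning data.

The attack needs only sample moments, connected components and the recursion \eqref{rec}. All the bounds above depend on the mechanism only through $r$ and $H$.
\end{proof}

The given epoch may be the last one observed, so the attack needs no future data. We now show that a schedule that never changes matches the bound for $d\ge4$.

\begin{thm}\label{defense}
Consider the model of Section~\ref{frame} with $2s\le k\le n$ and any $d$. If $m=o(\min\{kH,n\}^{2/d})$, there is a $(k,H)$-mechanism with fixed zones under which every adversary finds $\Pi_t(1)$ with probability at most
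\[
\frac1{\lfloor k/s\rfloor}+o(1).
\]
This holds for all $l$, $T$ and $t$, even if the adversary knows the profiles and the schedule.
\end{thm}

\begin{proof}
Here the members of each group are listed in their original order. Put $k'=\lfloor k/s\rfloor$, and let $\gamma\to\infty$ slowly. Divide a cube containing the support of the profiles into $a^d$ equal cubes, and each of these into $v^d$ equal subcubes, where
\[
a=\max\big\{1,\lfloor\min\{H,n/(k\gamma)\}^{1/d}\rfloor\big\},\qquad
v=\max\big\{1,\lfloor(k'/\gamma)^{1/d}\rfloor\big\}.
\]
The subcubes have diameter $\delta$ with $\delta^d\le C\gamma^2/\min\{kH,n\}$. We choose $\gamma$ so that $m\delta^2\to0$.

The tag of a group is the cube containing its profile. Pack the groups with each tag at random into zones of $k'$ whole groups, leaving at most one smaller zone per tag. Use these zones at every boundary.

Call two groups \emph{classmates} if they share a zone and a subcube. There are at most $(N/k'+a^d)v^d$ classes. Let $J$ be the size of the class of group 1. By symmetry,
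\[
\E\frac1J\le\frac{v^d}{k'}+\frac{a^dv^d}{N}\le\frac1{k'}+o(1).
\]

Condition on the profiles and the schedule. Let $h$ be a classmate of group 1, and let $u_h$ be its member in the same position as user 1. Exchange the pseudonyms of the two groups, member by member, in epoch $t$. This is a measure-preserving involution of the pseudonym assignments, and it leaves the zone log unchanged.

By the eigenvalue assumption, the relative entropy between the two group distributions is at most $C\delta^2$ per sample. By Pinsker's inequality, the exchange changes the conditional law of the observations by at most $C\delta\sqrt m$ in total variation. So every guess $\widehat\Pi$ satisfies
\begin{equation}\label{swap}
\PP(\widehat\Pi=\Pi_t(1))\le\PP(\widehat\Pi=\Pi_t(u_h))+C\delta\sqrt m .
\end{equation}
The events on the right are disjoint for different $h$. Averaging over the class bounds the left side by $1/J+o(1)$. Taking expectations completes the proof.
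\end{proof}

For $d\ge4$ and $k\ge2s$, Theorems~\ref{main} and~\ref{defense} show that the longest lifetime at which any $(k,H)$-mechanism avoids a total loss of privacy is $\min\{kH,n\}^{2/d}$, up to a factor $n^{o(1)}$.

The defense keeps dependent users in the same zone. Without such coordination, even polynomially large zones can fail.

\begin{cor}
Let $d\ge4$, and let $k\le n^{1-1/s}$ divide $n$. Suppose that, at each boundary, the zones form a uniformly random partition into sets of size $k$, with the schedule independent of the profiles. If $l$ and $T$ are as in Theorem~\ref{main}, user 1 has no privacy whenever $m\ge n^\alpha$.
\end{cor}

\begin{proof}
The zones of a group contain at most $sk$ users. So $j$ specified other groups all meet it with probability at most $(2sk/n)^{sj}$. Some $j$ other groups meet it with probability at most $\binom Nj(2sk/n)^{sj}\le(C/j)^j$. Hence, with probability $1-o(1)$, the crowding is at most $\lceil\log n\rceil$ in all the epochs used by the attack. Condition on the schedule, and apply Theorem~\ref{main} with $H=1$ and with $\alpha/2$ in place of $\alpha$.
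\end{proof}

Finally, the bound $\Lambda^{2/d}n^\alpha$ fails for independent users with $d=1$. For them, repeated mixing does give a polynomial gain.

\begin{prop}\label{one}
Let $s=d=1$, and let $k\ge2$ divide $n$. Let the zones at successive boundaries be secret, independent, uniformly random partitions into sets of size $k$. If $m=o(nk)$, every adversary finds $\Pi_t(1)$ with probability $o(1)$, even if it knows the profiles.
\end{prop}

\begin{proof}
Call users classmates if their means lie in the same interval of a grid of mesh $\delta=\gamma/n$, where $\gamma\to\infty$ slowly. The class size $J$ of user 1 satisfies $\E(1/J)\le C/\gamma$.

Condition on the profiles, and let $h\ne1$ be a classmate of user 1. Take the last boundary before epoch $t$ and the first boundary after it at which $1$ and $h$ share a zone. If either does not exist, use the corresponding end of the observation period. Between these points, exchange the two users in both the schedule and the pseudonym assignments.

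This is a measure-preserving involution that leaves the zone log unchanged. It affects $\tau$ epochs, where $\E\tau\le2(n-1)/(k-1)$. Thus \eqref{swap} holds with error term
\[
C\delta\,\E\sqrt{m\tau}\le C\gamma\sqrt{m/(nk)}=o(1).
\]
Averaging over the class and taking expectations completes the proof.
\end{proof}

\section{Conclusion}\label{conclusion}

We have bounded the pseudonym lifetime that any data-independent schedule of mix zones can support against an adversary who learns from past traces. For Gaussian groups with $d\ge4$ parameters and zones of size $k\ge2s$, the optimal lifetime is $\min\{kH,n\}^{2/d}$ up to a factor $n^{o(1)}$, and fixed zones attain it. The exponent can be raised by enlarging the zones or by disclosing more about the profiles to the designer, but not by rearranging the zones over time.

The exponent remains open for $d\le3$, which includes pairs and triples in case (A). With $H=1$, and up to factors $n^{o(1)}$, our lower and upper bounds are $k^{2/3}$ and $k^{1/2}n^{1/6}$ for $d=3$, $k$ and $(kn)^{1/2}$ for $d=2$, and $kn$ and $k^{1/2}n^{3/2}$ for $d=1$. Schedules that adapt to the data points, pseudonym changes inside an epoch, and obfuscation are not covered.

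\end{document}
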